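# A Short Convergence Proof for Exploitability Minimization in Markov Pseudo-Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Goktas, Zhao, Chen, and Greenwald (2025), which says that two time-scale stochastic gradient descent-ascent reaches a near-stationary point of exploitability in polynomially many steps. We prove this guarantee from two elementary lemmas and one telescoping sum. The proof uses no policy gradient theorem, no theory of weakly convex functions, and no outside convergence result.

The theorem cannot be proved exactly as printed, because in that form it is false. One hypothesis is imposed on the wrong action-value functions, and the final claim, that one point is nearly stationary for all state distributions, fails in a two-state example. We give the counterexamples and prove the corrected theorem, in which the state distribution is arbitrary but is chosen before the run.

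## 1 Introduction

In 1954, Arrow and Debreu obtained competitive equilibria from equilibria of **pseudo-games**, in which the choices of some players restrict the choices open to others. A year earlier, Shapley (1953) had introduced games whose state evolves at random. Goktas et al. (2025), henceforth GZCG, combine the two models into **Markov pseudo-games** and use them to study infinite horizon economies.

To compute equilibria, GZCG minimize **exploitability**, the total amount that the players can gain by deviating unilaterally. A generator proposes a policy profile, an adversary proposes deviations, and both take stochastic gradient steps. The result that GZCG call their main theorem (their Theorem 2) bounds the number of steps needed to approach a stationary point.

Their proof draws on three earlier works. Two theorems of Bhandari and Russo (2019) supply gradient dominance for the adversary. The analysis of Daskalakis et al. (2020), adapted from two-sided to one-sided gradient dominance, bounds the gradient of a Moreau envelope. A lemma of Lin et al. (2020) converts this bound into near-stationarity. We know of no simpler earlier proof.

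**Contributions.** We replace this chain with two observations.

- Moving a fraction $\tau$ of the way toward a greedy policy gains the adversary a proportional share of its suboptimality (Lemma 1).
- One inequality between function values describes a projected gradient step of either learner (Lemma 2).

With step sizes proportional to $\tau^4$ and $\tau^2$, the adversary's suboptimality cancels from a weighted sum of the two learners' inequalities. Telescoping over $\tau^{-5}$ steps finishes the proof (Theorem 1). The whole argument is in Appendix B.1, and Appendix A credits its ingredients.

Our statement departs from the printed one in three respects, and Proposition 1 shows that the printed version fails in each.

1. The state distribution is fixed before the run.
2. Closure and concavity are assumed for the action-value functions of the adversary's policies. This is what the results cited in the original proof require.
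3. For tolerances $\delta>1$, the running time may also depend polynomially on $\delta$.

## 2 Preliminaries

**Notation.** Vector norms are Euclidean, and $\Pi_Z$ is the projection onto a compact convex set $Z$. We write $\nu(f)=\int f\,d\nu$ for a measure $\nu$. Inequalities between measures hold setwise.

**Terminology.** A function is **$L$-smooth** if its gradient is $L$-Lipschitz. A vector $h$ is a **subgradient** of $F:Z\to\mathbb R$ at $w$ if
$$F(u)\ge F(w)+\langle h,u-w\rangle-o(\|u-w\|)\quad\text{as }u\to w\text{ in }Z.$$
At an interior point where $F$ is differentiable, this forces $h=\nabla F(w)$. A point $z$ is **$(\varepsilon,r)$-stationary** if some $w\in Z$ with $\|w-z\|\le r$ has a subgradient of norm at most $\varepsilon$. We call $w$ a **witness**.

Given $L>0$, the **Moreau envelope** of a continuous $F:Z\to\mathbb R$ is
$$\widetilde F(z)=\min_{u\in Z}\{F(u)+L\|u-z\|^2\}.$$
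It is continuous, and $\min F\le\widetilde F\le F$.

## 3 Markov Pseudo-Games

### 3.1 Model

A Markov pseudo-game has $n$ players, a state space $\mathcal S$, an initial distribution $\mu$, and a discount factor $\gamma\in(0,1)$. At state $s$, player $i$ chooses $a_i$ from a feasible set $\mathcal X_i(s,a_{-i})$ and receives a bounded reward $r_i(s,a)$. The next state is drawn from $p(\cdot\mid s,a)$. Policies are deterministic and Markov, and all maps are measurable.

Once the other players' policies are fixed, player $i$ faces a Markov decision process (MDP). For a feasible policy $b$ in this MDP, the **state-value function**, the **action-value function**, and the **visitation measure** from a distribution $\nu$ are
$$v^b(s)=\mathbb E^b_s\sum_{t\ge0}\gamma^t r(S_t,b(S_t)),\qquad q^b(s,a)=r(s,a)+\gamma\,\mathbb E_{S'\sim p(\cdot\mid s,a)}v^b(S'),$$
$$d^b_\nu=\sum_{t\ge0}\gamma^t\,\mathbb P^b_\nu(S_t\in\cdot).$$
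Thus $d^b_\nu\ge\nu$, and $d^b_\nu$ has total mass $1/(1-\gamma)$. A **best response** is a feasible policy that is optimal from every state.

### 3.2 Equilibrium Computation

#### 3.2.1 Policy Parameterization

The generator chooses $\omega\in\Omega$, which determines a feasible profile $\pi^\omega$. Let $\mathcal M_i^\omega$ be the MDP that player $i$ faces against $\pi^\omega_{-i}$, and write $v^b_{i,\omega}$ for its state-value functions. The adversary chooses $\sigma\in\Sigma$, which determines for each player a deviation
$$\rho_i^{\omega,\sigma}(s)=\rho_i(s,\pi^\omega(s);\sigma)$$
that is feasible in $\mathcal M_i^\omega$. The sets $\Omega$ and $\Sigma$ are nonempty, compact, and convex.

For a state distribution $\upsilon$, the **cumulative regret** and the **expected state exploitability** are
$$\Psi_\upsilon(\omega,\sigma)=\sum_i\upsilon\Big(v_{i,\omega}^{\rho_i^{\omega,\sigma}}-v_{i,\omega}^{\pi_i^\omega}\Big),\qquad
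\varphi_\upsilon(\omega)=\sum_i\upsilon\Big(v_{i,\omega}^{b_i}-v_{i,\omega}^{\pi_i^\omega}\Big),$$
where $b_i$ is a best response in $\mathcal M_i^\omega$. The **exploitability** is $\varphi_\mu$. We denote the adversary's suboptimality by
$$\Delta(\omega,\sigma)=\varphi_\upsilon(\omega)-\Psi_\upsilon(\omega,\sigma)\ge0.$$

#### 3.2.2 State Exploitability Minimization

The theorem of GZCG has three hypotheses.

- **(E)** Action spaces are convex. Feasible sets are nonempty, convex, compact, and continuous in the other players' actions. Every action-value function is continuous and concave in the player's own action.
- **(S)** Policies are $C^2$ in their parameters. Rewards and transition probabilities are $C^2$ in the actions.
- **(G)** For each $\omega$, some $\sigma$ makes every deviation greedy for the action-value functions of the *generator's* profile $\pi^\omega$. The action-value functions of all generator profiles, evaluated at the deviations, are concave in $\sigma$.

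Let $C$ be the supremum, over profiles $\pi$, players $i$, best responses $b_i$, and distributions $\upsilon$, of their **best-response mismatch coefficient**
$$(1-\gamma)^{-2}\,\big\|d_\upsilon^{b_i}/\mu\big\|_\infty\,\big\|d_\upsilon^{\pi_i}/\mu\big\|_\infty .$$
Given $\delta>0$, they set $\varepsilon=\delta/C$ and make two claims about Algorithm 1 below, run with $\upsilon=\mu$.

- **(I)** One of the first $T$ iterates is an $(\varepsilon,\varepsilon/(2\ell))$-stationary point of $\varphi_\mu$, where $\ell$ is a Lipschitz constant of $\Psi_\mu$. The inverse step sizes and $T$ are polynomial in $1/\varepsilon$, $1/(1-\gamma)$, the regularity constants, the diameter of $\Omega\times\Sigma$, and the coefficient $\|d_\mu^{\pi^*}/\mu\|_\infty$ of an equilibrium $\pi^*$.
- **(II)** Its witness $\omega^*$ satisfies $\|\nabla\varphi_\upsilon(\omega^*)\|\le\delta$ for every $\upsilon$ for which this gradient exists.

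**Proposition 1.** *Each of the following occurs in games with at most three states that satisfy (E), (S), and (G) and have $C<\infty$.*

1. *For $\delta<4$, no point of $\Omega$ satisfies the conclusion of (II), even though Assumption 2 below holds.*
2. *The algorithm stays forever at a point that violates (I). This can happen when either half of Assumption 2 holds without the other.*
3. *Assumption 2 holds, but no bound on $T$ in terms of the quantities listed in (I) is valid uniformly over large $\delta$.*

The first item rules out (II) for every algorithm. We therefore treat $\upsilon$ as an input, which lets one argument cover both exploitability and state exploitability.

#### 3.2.3 Algorithmic Assumptions

Fix a distribution $\upsilon$, and let $D\ge1$ bound the diameter of $\Omega\times\Sigma$.

**Assumption 1 (Regularity).** The functions $\Psi_\mu$ and $\Psi_\upsilon$ are $L$-Lipschitz and $L$-smooth. At any $(\omega,\sigma)$, a simulator uses fresh randomness to return $(g_\omega,g_\sigma)$ with
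$$\mathbb E g_\omega=\nabla_\omega\Psi_\upsilon(\omega,\sigma),\qquad \mathbb E g_\sigma=\nabla_\sigma\Psi_\mu(\omega,\sigma),\qquad \mathbb E\|g_\omega\|^2,\ \mathbb E\|g_\sigma\|^2\le L^2.$$

For $\upsilon=\mu$, the constant $L$ collects the regularity constants in the statement of GZCG and the moment bound for the unbiased oracle on which their proof relies. Such an $L$ exists, for instance, when $\mathcal S$ is finite, gradients are exact, and $r,p,\pi,\rho$ are jointly $C^2$ in actions and parameters. Indeed, every value vector $(I-\gamma P)^{-1}r$ is then $C^2$ on the compact set $\Omega\times\Sigma$.

**Assumption 2 (Closure and concavity).** For every $(\omega,\sigma)$, the action-value functions $q_i$ of the policies $\rho_i^{\omega,\sigma}$ in $\mathcal M_i^\omega$ satisfy the following.

1. There is $\sigma^+\in\Sigma$ such that $\rho_i^{\omega,\sigma^+}(s)$ maximizes $q_i(s,\cdot)$ over feasible actions, for all $i$ and $s$.
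2. The map $\sigma'\mapsto q_i(s,\rho_i^{\omega,\sigma'}(s))$ is concave, for all $i$ and $s$.

This is (G) with the adversary's action-value functions in place of the generator's.

**Assumption 3 (Mismatch).** There is $\kappa\ge1$ such that every $\mathcal M_i^\omega$ has a best response $b$ with $d^b_\upsilon\le\kappa\mu$.

This assumption holds automatically in the setting of GZCG, as the proof of Corollary 1 shows.

#### 3.2.4 Algorithm and Convergence

**Algorithm 1 (Two time-scale simultaneous SGDA).** Start from any $(\omega_0,\sigma_0)\in\Omega\times\Sigma$. At step $t$, query the simulator at $(\omega_t,\sigma_t)$ and set
$$\omega_{t+1}=\Pi_\Omega(\omega_t-\eta_\omega g_\omega),\qquad \sigma_{t+1}=\Pi_\Sigma(\sigma_t+\eta_\sigma g_\sigma).$$

For $\upsilon=\mu$, this is the algorithm of GZCG. Their pseudocode omits the projections, which have no effect on a run that stays in the parameter sets.

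Our first lemma contains everything that we need to know about the game.

**Lemma 1.** *Under Assumptions 2 and 3, for all $(\omega,\sigma)$ and $\tau\in[0,1]$, the point $\bar\sigma=\sigma+\tau(\sigma^+-\sigma)$ satisfies*
$$\Psi_\mu(\omega,\bar\sigma)-\Psi_\mu(\omega,\sigma)\ge\frac{\tau}{\kappa}\,\Delta(\omega,\sigma).$$

The second contains everything that we need to know about optimization.

**Lemma 2.** *Let $F$ be continuous on a compact convex set $Z$, and let $z\in Z$.*

1. *Let $f\le F$ be $L$-smooth, and let $g$ be random with $\mathbb Eg=\nabla f(z)$ and $\mathbb E\|g\|^2\le L^2$. For $\lambda>0$, the point $z'=\Pi_Z(z-\lambda g/L)$ satisfies*
$$\mathbb E\widetilde F(z')\le\widetilde F(z)-2\lambda\big(f(z)-\widetilde F(z)\big)+L\lambda^2.$$
2. *If $F(z)-\widetilde F(z)\le\varepsilon^2/(16L)$, then $z$ is an $(\varepsilon,\varepsilon/(4L))$-stationary point of $F$.*

**Theorem 1.** *Suppose that Assumptions 1–3 hold. Given $\varepsilon>0$ and an integer $m\ge1$, choose*
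$$0<\tau\le\frac1\kappa\min\Big\{1,\frac{\varepsilon^2}{128L^2D^2}\Big\},\qquad \eta_\omega=\frac{\tau^4}{L},\qquad\eta_\sigma=\frac{\tau^2}{L},\qquad T=m\lceil\tau^{-5}\rceil.$$
*With probability at least $1-2^{-m}$, some iterate $\omega_k$ with $k<T$ is an $(\varepsilon,\varepsilon/(4L))$-stationary point of $\varphi_\upsilon$. With exact gradients, this holds with certainty for $m=1$.*

The theorem allows infinite state spaces. In the parameters of GZCG, it reads as follows.

**Corollary 1.** *Assume (E), (S), Assumptions 1 and 2, and $C<\infty$. Let $\delta>0$ and $\varepsilon=\delta/C$. Then the conclusion of Theorem 1 holds with $\eta_\omega^{-1}$, $\eta_\sigma^{-1}$, and $T/m$ bounded by polynomials in $1/\varepsilon$, $1/(1-\gamma)$, $L$, $D$, and $\max\{1,\delta\}$. The witness has a subgradient of $\varphi_\upsilon$ of norm at most $\varepsilon\le\delta$.*

Taking $\upsilon=\mu$ and $L\ge\ell$ gives (I), with no dependence on the equilibrium coefficient. Taking any other $\upsilon$, including a point mass, gives the bound of (II) for that distribution, in the subgradient sense on the boundary of $\Omega$. The condition $C<\infty$ is implicit in the original statement, since otherwise $\varepsilon=0$.

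## 4 Conclusion

The convergence of exploitability minimization follows from a policy improvement inequality and a single potential function. The guarantee holds for any state distribution chosen in advance. It cannot hold for all distributions at once without further hypotheses, because the gradients at different states can cancel.

## A Related Work

**Min-max optimization.** Davis and Drusvyatskiy (2019) used the Moreau envelope as a potential for projected stochastic gradient steps, and Lin et al. (2020) brought this method to descent-ascent. Lemma 2(1) is their one-step computation, stopped at function values.

The closest analysis is that of Daskalakis et al. (2020, Theorem 2a), from whom we take the idea of giving each learner an envelope. They work with the gradients of the envelopes, which requires weak convexity and a transfer of gradient dominance to the inner envelope. They then combine two separately summed recursions. We never differentiate an envelope, and our inner bound is linear in $\Delta$, so $\Delta$ cancels within each step. We do not improve their order of $\varepsilon^{-10}$ steps.

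Fatkhullin et al. (2024) bound an envelope by testing it at an interpolated point, in the setting of minimization under hidden convexity. Weighted potentials are standard under the Polyak–Łojasiewicz inequality; see Yang et al. (2022), and Ha (2026) for tight rates. Those results concern unconstrained problems and need a quadratic inequality that our assumptions do not supply. Lin et al. (2024) treat constrained gradient dominance with a different, regularized algorithm.

**Policy improvement.** Identity (1) below and the partial step toward a greedy policy are due to Kakade and Langford (2002). The closure and concavity conditions come from Bhandari and Russo (2019). For tabular policies, Bhandari and Russo (2021) show that a partial greedy step earns a proportional share of the one-step improvement. Lemma 1 carries that observation over to parameterized deviations.

## B Omitted Results and Proofs

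### B.1 Proof of Convergence

**Proof of Lemma 1.** Fix $i$ and work in $\mathcal M_i^\omega$. Let $v$ and $q$ be the value functions of $\rho_i^{\omega,\sigma}$. For every feasible policy $b$ and distribution $\nu$,
$$\nu(v^b-v)=\int\big[q(s,b(s))-v(s)\big]\,d^b_\nu(ds).\tag{1}$$
Indeed, the right side equals $\sum_t\gamma^t\,\mathbb E^b_\nu[r(S_t,b(S_t))+\gamma v(S_{t+1})-v(S_t)]$, in which the terms involving the bounded function $v$ telescope.

Let $A(s)=q(s,\rho_i^{\omega,\sigma^+}(s))-v(s)$. Since $\sigma^+$ is greedy and $v(s)=q(s,\rho_i^{\omega,\sigma}(s))$, we have $A\ge0$. We apply (1) twice.

- Take $b=\rho_i^{\omega,\bar\sigma}$ and $\nu=\mu$. By concavity, the integrand is at least $\tau A\ge0$. Since $d^b_\mu\ge\mu$, we obtain $\mu(v^b-v)\ge\tau\mu(A)$.
- Take the best response $b$ of Assumption 3 and $\nu=\upsilon$. By greediness, the integrand is at most $A$. Since $d^b_\upsilon\le\kappa\mu$, we obtain $\upsilon(v^b-v)\le\kappa\mu(A)$.

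Eliminate $\mu(A)$ and sum over $i$. ∎

**Proof of Lemma 2.** (1) Let $u$ attain the minimum defining $\widetilde F(z)$. Projection does not increase the distance to $u$, so
$$\mathbb E\widetilde F(z')\le F(u)+L\,\mathbb E\|u-z+\lambda g/L\|^2\le\widetilde F(z)+2\lambda\langle\nabla f(z),u-z\rangle+L\lambda^2.$$
By smoothness and $f\le F$,
$$\langle\nabla f(z),u-z\rangle\le f(u)+L\|u-z\|^2-f(z)\le\widetilde F(z)-f(z).$$

(2) Let $w$ minimize $F+2L\|\cdot-z\|^2$ over $Z$. Then
$$\widetilde F(z)+L\|w-z\|^2\le F(w)+2L\|w-z\|^2\le F(z),$$
so $\|w-z\|\le\varepsilon/(4L)$. Put $h=4L(z-w)$. Expanding the square in the minimality of $w$ gives
$$F(u)\ge F(w)+\langle h,u-w\rangle-2L\|u-w\|^2\quad\text{for all }u\in Z.$$
Thus $h$ is a subgradient at $w$, and $\|h\|\le\varepsilon$. ∎

**Proof of Theorem 1.** Write $\varphi=\varphi_\upsilon$. By Lemma 1, $\Delta(\omega,\sigma)=0$ whenever $\sigma$ maximizes $\Psi_\mu(\omega,\cdot)$. Hence $\varphi=\max_\sigma\Psi_\upsilon(\cdot,\sigma)$, and $\varphi$ is $L$-Lipschitz. Define
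$$H(\omega,\sigma)=\min_{\sigma'\in\Sigma}\{-\Psi_\mu(\omega,\sigma')+L\|\sigma'-\sigma\|^2\},\qquad V(\omega,\sigma)=\widetilde\varphi(\omega)+\kappa\tau H(\omega,\sigma).$$
Each of $\widetilde\varphi$ and $H$ takes values in an interval of length $LD$. Since $\kappa\tau\le1$, the potential $V$ takes values in an interval of length $2LD$.

Let $\Gamma_t=\varphi(\omega_t)-\widetilde\varphi(\omega_t)\ge0$. Write $\Delta_t,H_t,V_t$ for values at $(\omega_t,\sigma_t)$, and $\mathbb E_t$ for expectation given the iterates up to time $t$.

*The generator's step.* Lemma 2(1), with $F=\varphi$, $f=\Psi_\upsilon(\cdot,\sigma_t)$, and $\lambda=\tau^4$, gives
$$\mathbb E_t\widetilde\varphi(\omega_{t+1})\le\widetilde\varphi(\omega_t)-2\tau^4(\Gamma_t-\Delta_t)+L\tau^8.\tag{2}$$

*The adversary's step.* Testing the minimum in $H_t$ at the point $\bar\sigma$ of Lemma 1 gives
$$-\Psi_\mu(\omega_t,\sigma_t)-H_t\ge\tau\Delta_t/\kappa-LD^2\tau^2.$$
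So Lemma 2(1), with $F=f=-\Psi_\mu(\omega_t,\cdot)$, $g=-g_\sigma$, and $\lambda=\tau^2$, gives
$$\mathbb E_tH(\omega_t,\sigma_{t+1})\le H_t-2\tau^3\Delta_t/\kappa+2LD^2\tau^4+L\tau^4.$$
As a minimum of $L$-Lipschitz functions of $\omega$, $H$ is $L$-Lipschitz in $\omega$. Moreover, $\mathbb E_t\|\omega_{t+1}-\omega_t\|\le\tau^4$ and $D\ge1$. Therefore
$$\mathbb E_tH_{t+1}\le H_t-2\tau^3\Delta_t/\kappa+4LD^2\tau^4.\tag{3}$$

*Telescoping.* Add $\kappa\tau$ times (3) to (2). The terms in $\Delta_t$ cancel, and $L\tau^8\le\kappa LD^2\tau^5$, so
$$\mathbb E_tV_{t+1}\le V_t-2\tau^4\Gamma_t+6\kappa LD^2\tau^5.\tag{4}$$
Summing over $N=\lceil\tau^{-5}\rceil$ steps yields
$$\frac1N\sum_{t<N}\mathbb E\Gamma_t\le\frac{LD}{\tau^4N}+3\kappa LD^2\tau\le4\kappa LD^2\tau\le\frac{\varepsilon^2}{32L}.$$
By Markov's inequality, with probability at least $1/2$ some $t<N$ has $\Gamma_t\le\varepsilon^2/(16L)$. By Lemma 2(2), that iterate is $(\varepsilon,\varepsilon/(4L))$-stationary.

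This bound holds from every starting point. Each block of $N$ steps therefore succeeds with conditional probability at least $1/2$, and all $m$ blocks fail with probability at most $2^{-m}$. With exact gradients the run is deterministic, so the first block succeeds. ∎

**Proof of Corollary 1.** In the definition of $C$, take the point mass at a state $s$. Both visitation measures give $s$ mass at least $1$, or at least $1-\gamma$ if one normalizes them. In either convention, $C\ge\mu(\{s\})^{-2}\ge1$.

Hence $\mu(\{s\})\ge C^{-1/2}$ for every $s$, and $\mathcal S$ is finite. Best responses exist, because feasible sets are compact and rewards and transitions are continuous in the action. Every visitation measure has mass $1/(1-\gamma)$, so Assumption 3 holds for every $\upsilon$ with
$$\kappa=\frac{\sqrt C}{1-\gamma}=\frac{\sqrt{\delta/\varepsilon}}{1-\gamma}.$$
Apply Theorem 1 with the largest admissible $\tau$. ∎

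**Remark.** The proof also covers any other hypothesis that yields the gradient dominance used by GZCG. Let $\upsilon=\mu$, and replace Assumptions 2 and 3 by
$$\Delta(\omega,\sigma)\le\kappa\max_{\sigma'\in\Sigma}\langle\nabla_\sigma\Psi_\mu(\omega,\sigma),\sigma'-\sigma\rangle\quad\text{for all }(\omega,\sigma).$$
Then $\Delta$ again vanishes at maximizers of $\Psi_\mu(\omega,\cdot)$. With $\sigma^+$ the maximizing $\sigma'$, smoothness gives Lemma 1 up to an error of $LD^2\tau^2/2$. The constant $4$ in (3) becomes $5$, while (4) and Theorem 1 are unchanged.

### B.2 Counterexamples to the Printed Statement

These examples play no part in the proof above.

**Proof of Proposition 1.** Throughout, $\gamma=1/2$ and the feasible sets are fixed intervals. The state space is finite and $\mu$ has full support, so $C<\infty$. All data are polynomial, so (S) holds.

*Item 1.* Take one player, two absorbing states $s\in\{-1,1\}$, uniform $\mu$, actions in $[-1,1]$, and reward $-(a-s)^2$. The generator plays $\omega\in[-1,1]$ in both states. The adversary plays $\sigma_s$ in state $s$, where $\sigma\in[-1,1]^2$.

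Every action-value function is $-(a-s)^2$ plus a function of $s$. Hence (E), (G), and Assumption 2 hold, with $\sigma^+_s=s$. The exploitability at state $s$ is $2(\omega-s)^2$. The two derivatives $4(\omega-s)$ differ by $8$, so at every $\omega$ one of them has absolute value at least $4$.

Since $\varphi_\mu(\omega)=2\omega^2+2$ is stationary at $0$, this also refutes the bound $\|\nabla\varphi_\upsilon\|\le C\|\nabla\varphi_\mu\|$ from which GZCG derive (II).

*A game for items 2 and 3.* Take two players with actions in $[0,1]$, and states $x,y,o$ with
$$\mu=(\tfrac12,\ \beta,\ \tfrac12-\beta),\qquad 0<\beta\le\tfrac14.$$
From $x$, the game moves to $y$ with probability $a_1a_2$ and otherwise to $o$. From $y$ and $o$, it moves to $o$. The rewards are $r_1=-ca_1$, with $c\ge0$, and $r_2=a_2\mathbf 1\{s=y\}$. Action-value functions are affine in each player's own action, so (E) holds.

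The generator plays $(\omega,0)$ in every state, where $\omega\in[0,1]$. Player 1's deviation is always $0$. Direct calculation gives
$$\varphi_\mu(\omega)=2c\omega+\beta+\omega/4.$$
Fix $\varepsilon<1/4$. The only possible witness is then $0$, so every $(\varepsilon,\varepsilon/2)$-stationary point lies below $1/8$. We start the algorithm at $\omega=1/2$, $\sigma=0$, with exact gradients. In each case below, $\Psi_\mu$ is $1$-Lipschitz and $1$-smooth.

*Item 2.* Let $c=0$, $\beta=1/4$, and $\Sigma=[-1,1]$. Player 2's deviation plays $\sigma^2$ at $x$ and $1$ elsewhere. Under every generator profile, both players' values vanish, so $q_1=0$ and $q_2=a_2\mathbf 1\{s=y\}$. Every $\sigma$ is greedy for these functions, and their values at the deviations do not depend on $\sigma$. Thus (G) holds.

However, $\Psi_\mu=(1+\omega\sigma^2)/4$ has zero gradient at the starting point, so the algorithm never moves. Sampling does not help, since every reward and transition probability also has zero parameter gradient there.

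Here Assumption 2(1) holds with $\sigma^+=1$, and only concavity fails. If the deviation instead plays $0$ at $x$, then (G) and Assumption 2(2) hold and $\Psi_\mu$ is constant. The algorithm again never moves.

*Item 3.* Let $c=\beta$ and $\Sigma=[0,1]^3$, and let player 2's deviation play $\sigma_s$ at state $s$. Both (G) and Assumption 2 hold, with $\sigma^+=(1,1,1)$, and
$$\Psi_\mu=2\beta\omega+\beta\sigma_y+\omega\sigma_x\sigma_y/4.$$
In every equilibrium player 1 plays $0$, so $y$ is never entered from $x$. Hence $\|d_\mu^{\pi^*}/\mu\|_\infty\le8$.

Choose $\delta=\varepsilon C$. All the quantities listed in (I) are then bounded independently of $\beta$, and so are the prescribed step sizes and $T$. The gradient at the starting point is $O(\beta)$. One step therefore takes a point at distance $e$ from the start to a point at distance $O(e+\beta)$. As $\beta\to0$, all of the first $T$ iterates converge to the starting point, so for small $\beta$ none has $\omega<1/8$. ∎
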